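# A critical patch size for saturated distributed filtering of unstable dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secure distributed consensus filter of He, Ren, Sandberg and Johansson saturates each innovation and then runs $L$ consensus steps. Its known guarantees tie $L$ to the spectral gap of the whole network. We ask how many compromised agents it survives when $L$ is fixed and the network is arbitrarily large. For lazy consensus weights, we bound this number through a critical patch size, the fewest agents on which an error can grow faster than consensus drains it. Under a local observability margin, the filter tolerates a budget proportional to the patch size at any growth factor above $\|A\|$. For symmetric $A$, silencing one patch at growth factor $\|A\|$ causes divergence. For scalar plants we characterize the fatal attack sets exactly. On a $d$-dimensional torus, for a fixed exponentially unstable plant and a fixed margin, order $s^{2/d}$ consensus steps are necessary and sufficient against $s$ compromised agents, for $s$ up to a constant fraction of the network. No other memoryless innovation rule improves this order. For slowly growing scalar plants we find the sharp constant.

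## I. Introduction

Large cyber-physical systems are monitored by sensor networks in which some observations may be forged. A sensor can exchange only a limited number of messages between two samples, however large the network is. It therefore matters whether a security guarantee survives the growth of the network.

In the centralized framework, resilience is determined by sparse observability or detectability [3], [4]. In the distributed framework, Byzantine agents were handled in [5] through redundancy conditions on the graph, and saturated innovations were used for a static parameter in [6]. He et al. [1] introduced the secure distributed consensus filter (SDCF) for unstable dynamics, and extended it to moving attacks in [2].

Both [1] and [2] require $\|A\|\gamma^L<1$, where $\gamma$ is the contraction factor of one consensus step. On a $d$-dimensional torus with $N$ agents, this forces $L$ to be at least of order $N^{2/d}$. The tracker of [7] uses one exchange per sample, but its Assumption 6 also limits the unstable eigenvalues by the global spectral gap.

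In this paper, we study SDCF without a spectral gap condition. With lazy consensus weights, we make three contributions.

1) We bound the number of tolerable attacks from below under a local observability margin, and from above for symmetric $A$. Both bounds use the critical patch size (Theorems 1 and 2). For scalar plants we give a necessary and sufficient condition on any connected graph (Theorem 3).

2) On tori we prove a converse for every exponentially unstable plant and every memoryless innovation rule (Theorem 4). We also find the sharp constant for SDCF with slowly growing scalar plants (Theorem 5).

3) For symmetric $A$ and a fixed margin, we show that the spectral gap condition can be either sharp or very conservative. On Ramanujan graphs of large girth, it separates tolerance of $\Theta(N)$ attacks from tolerance of $O(1)$. On tori, order $(\ln N)^{2/d}$ steps are necessary and sufficient against a small fixed fraction of randomly placed attacks.

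The idea of a critical patch comes from population dynamics [8], and our patch size is an inverse of the spectral profile [9]. The continuum counterpart of the scalar problem is partial balayage for the Helmholtz equation [11], for which a critical point mass was computed in [12]. We are not aware of an earlier connection between these subjects and secure filtering.

Section II sets up the problem and Section III recalls the filter. Section IV states and proves the results. Section V works out an example, and Section VI concludes.

## II. Problem Formulation

### A. Notations

$\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. Vector inequalities and the positive part $[\cdot]_+$ are entrywise. $\mathbf 1_S$ is the indicator of $S$, and $\psi(S)=\sum_{i\in S}\psi_i$. The principal submatrix of $W$ on $U$ is $W_U$. The function $\mathrm{sat}_\beta$ is the projection onto $[-\beta,\beta]$. The centered ball of radius $r$ in $\mathbb R^d$ is $B_r$, with volume $|B_r|$.

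### B. Graph Preliminaries

The agents $\mathcal V=\{1,\dots,N\}$ form an undirected graph with Laplacian $\mathcal L$ and maximal degree $d_{\max}$. Put
$$P=I-\alpha\mathcal L,\qquad W=P^L,\qquad L\ge1 .$$

**Assumption 1.** The graph is connected and the weights are lazy, that is, $0<\alpha\le 1/(2d_{\max})$.

Then $P$ and $W$ are symmetric, stochastic and positive semidefinite.

**Definition 1 (Critical patch size).** For a growth factor $b>1$,
$$\nu(b)=\min\{|U| : b\,\lambda_{\max}(W_U)>1\}.$$

This is at most $N$ and is nonincreasing in $b$. By the torus we mean the nearest-neighbor graph on $\mathbb Z_M^d$, with $M\ge3$ and $N=M^d$.

### C. System model

As in [1], the plant and the normal observations are
$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t),$$
with $x(t)\in\mathbb R^n$ and $y_i(t)\in\mathbb R$. Agent $i$ holds an estimate $\hat x_i(t)$ with error $e_i(t)=\hat x_i(t)-x(t)$.

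**Assumption 2.** $a:=\|A\|>1$ and $\|C_i\|=1$. The noises and initial errors are arbitrary subject to $\|w(t)\|\le b_w$, $|v_i(t)|\le b_v$ and $\|e_i(0)\|\le\eta_0$, where $b_w,\eta_0>0$.

Assumptions 1 and 2 hold throughout. The spectral radius of $A$ is $\varrho$. The *scalar plant* is the case $n=1$, $A=a$, $C_i=1$.

**Definition 2 (Local observability margin).**
$$\mu=\min_i\lambda_{\min}\Big(\sum_jW_{ij}C_j^TC_j\Big),\qquad \kappa=\mu-2\Big(1-\frac1a\Big).$$

**Remark 1.** The number $\mu$ involves only $L$-hop neighborhoods. It is nondecreasing in $L$, because $\lambda_{\min}$ is concave. As $L\to\infty$ it tends to $\mu_\infty=\lambda_{\min}(\frac1N\sum_jC_j^TC_j)$. The condition of [1] already forces $\mu_\infty>1-1/a$, so $\kappa>0$ is a local form of that requirement, with a factor two. For the scalar plant, $\kappa>0$ means $a<2$.

### D. Attack model

The attacker knows the system and the filter. At time $t$ it chooses $y_i(t)$ arbitrarily for $i$ in a set $S(t)$. Compromised agents still execute the algorithm correctly. The set $S(t)=S$ is fixed, except in Theorem 1.

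**Definition 3.** A filter *withstands* $S$ if $\|e_i(t)\|$ is bounded uniformly over all agents, times, admissible noises, admissible initial errors and attacks on $S$. The *breakdown number* $s^*$ is the least size of a set that SDCF withstands for no saturation level $\beta>0$. If there is no such set, $s^*=\infty$.

### E. Problems of Interest

1) Which property of the graph governs $s^*$ when $L$ is given?

2) How large must $L$ be on a large network, and can another innovation rule reduce it?

## III. Secure Distributed Filter: SDCF

The filter of [1] computes the innovation $r_i(t)=y_i(t)-C_iA\hat x_i(t-1)$ and sets
$$\tilde x_i(t)=A\hat x_i(t-1)+C_i^T\mathrm{sat}_\beta(r_i(t)),\tag{1}$$
$$\hat x_i(t)=\sum_jW_{ij}\tilde x_j(t).\tag{2}$$
Equation (2) represents the $L$ consensus steps. The step size in [1] is tuned to the global spectrum, whereas ours is that of Assumption 1.

Let $z_i(t)=Ae_i(t-1)-w(t-1)$ and $m_i(t)=\tilde x_i(t)-x(t)$, so that $e_i=\sum_jW_{ij}m_j$. Define
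$$T_i(z)=z-C_i^T\mathrm{sat}_\beta(C_iz).$$
Since saturation is odd and 1-Lipschitz,
$$\|m_i-T_i(z_i)\|\le b_v\quad(i\notin S(t)),\qquad \|m_i-z_i\|\le\beta\quad(i\in S(t)).\tag{3}$$

We also consider *memoryless innovation filters*. These keep (2) and replace (1) by
$$\tilde x_i(t)=A\hat x_i(t-1)+f_{i,t}(r_i(t)),\tag{4}$$
where the maps $f_{i,t}:\mathbb R\to\mathbb R^n$ are arbitrary but fixed in advance. This covers scheduled gains, agent-dependent saturation levels and the rejection of large innovations.

## IV. Performance Analysis

### A. Boundedness of estimation error

**Theorem 1.** Let $\kappa>0$ and
$$\beta\ge\max\{2(b_v+b_w)/\kappa,\ (a\eta_0+b_w)/2\}.\tag{5}$$
The compromised set may change with time.

(i) If $W\mathbf 1_{S(t)}\le\frac\kappa4\mathbf 1$ for all $t$, then $\|e_i(t)\|\le2\beta$ for all $i$ and $t\ge1$.

(ii) Let $b>a$ and $\delta=(b-a)/(b-1)$. If for all $t$
$$|S(t)|\le s\le\frac{\kappa^2\delta^3}{256}\,\nu(b),\tag{6}$$
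then for all $i$ and $t\ge1$,
$$\|e_i(t)\|\le2\beta\Big(1+\frac{b+a}{b-a}\sqrt{sW_{ii}}\Big).$$

**Remark 2.** Since $W_{ii}\le1$, neither $N$ nor the spectral gap enters the error bound. The constants are not optimized, and for very large $L$ the budget in [1], [2] can be larger.

### B. Tightness of Condition (6)

**Theorem 2.** Let $A$ be symmetric and $a\lambda_{\max}(W_U)>1$. Then, whatever the vectors $C_i$, SDCF withstands $U$ for no $\beta>0$. If also $\kappa>0$, then for every $b>a$,
$$\frac{\kappa^2}{256}\Big(\frac{b-a}{b-1}\Big)^3\nu(b)<s^*\le\nu(a).\tag{7}$$

**Remark 3.** In the attack that proves Theorem 2, each compromised sensor reports its agent's own prediction. Its innovation is zero, so an innovation threshold such as the one in [2] never flags it.

For scalar plants the fatal sets can be identified exactly. Call $\psi\in\mathbb R^N$ a *growing profile* if $\psi\neq0$ and $0\le\psi\le aW\psi$.

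**Theorem 3.** Consider the scalar plant with any $a>1$. If
$$\psi(S)<\tfrac12\psi(\mathcal V)\quad\text{for every growing profile }\psi,\tag{8}$$
then SDCF withstands $S$ for all sufficiently large $\beta$. Otherwise, for every $\beta>0$, some attack on $S$ and some admissible noise drive the error of every agent to infinity.

**Remark 4.** For a given $S$, condition (8) can be checked by a linear program. The profile $\psi=\mathbf 1$ gives the usual majority condition $|S|<N/2$, which is the balance of forces of [10]. Unstable dynamics require a normal majority under every growing profile, including localized ones.

### C. Consensus steps on large networks

Write $\ell=\sqrt{\alpha L/\ln a}$ and, when $\varrho>1$, $\ell_\varrho=\sqrt{\alpha L/\ln\varrho}$.

**Theorem 4.** On the torus, the following hold with constants $c_d,c_d'>0$ that depend only on $d$.

(i) If $\kappa>0$, SDCF with (5) withstands every set of at most $c_d\kappa^2\min\{N,\ell^d\}$ agents.

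(ii) If $\varrho>1$, then for any vectors $C_i$, every memoryless innovation filter fails to withstand some cube of at most $c_d'\max\{1,\ell_\varrho^d\}$ agents.

Neither part needs symmetry of $A$. For a fixed plant with $\varrho>1$ and $\kappa$ bounded away from zero, order $s^{2/d}$ steps are thus necessary and sufficient against $s\le c_d\kappa^2N$ attacks.

To state the sharp constant, let $\Phi(y)$ be the average of $\cos(\omega^Ty)$ over unit vectors $\omega\in\mathbb R^d$. This radial Bessel function solves $\Delta\Phi+\Phi=0$. It decreases from $1$ to its first zero $j_d$, which is simple. Define $r_d\in(0,j_d)$ by
$$\int_{B_{r_d}}\Phi=\frac12\int_{B_{j_d}}\Phi .$$

**Theorem 5.** Consider the scalar plant on the torus, with $d$ and $\alpha$ fixed. Along any sequence of $(a,L,M)$ with $a\downarrow1$ and $M/\ell\to\infty$,
$$s^*=\big(|B_{r_d}|+o(1)\big)\Big(\frac{\alpha L}{\ln a}\Big)^{d/2}.$$
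The constant is $\pi/3$ for $d=1$ and approximately $4.77$ for $d=2$.

In the next two results, $\alpha$ and a symmetric $A$ are fixed, $\kappa\ge\kappa_0>0$, and $N\to\infty$.

**Corollary 1.** Fix $L$ and $k\ge3$. Consider $k$-regular graphs with girth tending to infinity and $\lambda_2(\mathcal L)\ge k-2\sqrt{k-1}$, such as those of [16]. Put $\gamma_*=1-\alpha(k-2\sqrt{k-1})$. Then $s^*=\Theta(N)$ if $a\gamma_*^L<1$, and $s^*=O(1)$ if $a\gamma_*^L>1$.

**Corollary 2.** On tori of fixed dimension $d$, let each agent be compromised independently with a fixed probability $p\in(0,\kappa_0/4)$. There are $c,c'>0$ such that each of the following holds with probability tending to one.

- If $L\ge c'(\ln N)^{2/d}$, SDCF with (5) withstands the compromised set.
- If $L\le c(\ln N)^{2/d}$, it withstands that set for no $\beta$.

### D. Proof of Theorem 1

We dominate the vector errors by a scalar recursion, and then find an invariant ellipsoid for that recursion.

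**Lemma 1.** If $\|u\|=1$, $\|z\|\le p$ and $p\ge2\beta$, then $u^TT_i(z)\le p-\beta(C_iu)^2$.

*Proof.* Let $\xi=|C_iu|$ and $z_1=|C_iz|$. Let $z_2$ be the norm of the component of $z$ orthogonal to $C_i^T$. Then
$$u^TT_i(z)\le\xi[z_1-\beta]_++\sqrt{1-\xi^2}\,z_2 .$$
If $z_1\ge\beta$, Cauchy–Schwarz bounds this by $p-\beta\xi\le p-\beta\xi^2$. Otherwise it is at most $p(1-\xi^2/2)\le p-\beta\xi^2$. ∎

**Lemma 2.** Let $\kappa>0$ and let (5) hold. Define $q(1)=0$ and
$$g(t)=q(t)+2\cdot\mathbf 1_{S(t)},\qquad q(t+1)=a\big[Wg(t)-\tfrac\kappa2\mathbf 1\big]_+ .$$
Then $\|z_i(t)\|\le\beta(2+q_i(t))$ and $\|e_i(t)\|\le\beta(2+(Wg(t))_i)$ for $t\ge1$.

*Proof.* The first bound holds at $t=1$ by (5). Suppose it holds at time $t$. By (3) and Lemma 1, every agent $j$ and every unit vector $u$ satisfy
$$u^Tm_j\le\beta\big(2+g_j-(C_ju)^2\big)+b_v .$$
For a compromised agent this uses $2-(C_ju)^2\ge1$. Averaging with weights $W_{ij}$ gives
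$$\|e_i(t)\|\le\beta\big(2-\mu+(Wg)_i\big)+b_v .$$
The second bound follows, since $b_v\le\beta\mu$. Finally, $2-\mu=2/a-\kappa$ and $ab_v+b_w\le a\beta\kappa/2$, so
$$\|z_i(t+1)\|\le a\|e_i(t)\|+b_w\le\beta\big(2+a((Wg)_i-\kappa/2)\big).\qquad∎$$

The next lemma is the standard truncation argument for the spectral profile [9].

**Lemma 3.** For $f\ge0$ and $b>1$,
$$b\,f^TWf\le\|f\|^2+\frac{2(b-1)}{\nu(b)}\|f\|_1^2 .$$

*Proof.* Assume $f\ne0$. Let $\tau=\|f\|_1/\nu(b)$ and $\bar f=[f-\tau\mathbf 1]_+$. The support of $\bar f$ has fewer than $\nu(b)$ elements, so $\bar f^TW\bar f\le\|\bar f\|^2/b$. Truncation does not increase
$$f^T(I-W)f=\tfrac12\sum_{i,j}W_{ij}(f_i-f_j)^2 .$$
Also $\bar f_i^2\ge f_i^2-2\tau f_i$. Hence
$$f^T(I-W)f\ge(1-1/b)\big(\|f\|^2-2\tau\|f\|_1\big),$$
which rearranges to the claim. ∎

Under the hypothesis of part (i), $q\equiv0$. The intermediate bound on $\|e_i(t)\|$ in the proof of Lemma 2 then gives $\|e_i(t)\|\le\beta(2-\mu+\kappa)\le2\beta$.

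For part (ii), write $\nu=\nu(b)$ and use the seminorm $|f|_W=(f^TWf)^{1/2}\le\|f\|$. Put $R=4a\sqrt s/(b-a)$. We show by induction that $|q(t)|_W\le R$. If this holds at time $t$, then
$$|g(t)|_W\le R+2\sqrt s=\frac{a+b}{2a}R .$$
Let $f=[Wg(t)-\frac\kappa2\mathbf 1]_+$ and $F=|f|_W$. We need $F\le R/a$, and may assume $F>0$. The definition of $f$ gives
$$\|f\|^2+\tfrac\kappa2\|f\|_1=f^TWg(t)\le F(R+2\sqrt s).\tag{9}$$

If $\|f\|_1^2\le\delta\nu F^2/4$, Lemma 3 gives $\|f\|^2\ge\frac{a+b}2F^2$. Then (9) yields $F\le R/a$.

Otherwise, (9) and $\|f\|\ge F$ give $F\le R+2\sqrt s-\frac\kappa4\sqrt{\delta\nu}$. By (6),
$$\Big(1-\frac1a\Big)R+2\sqrt s\le\frac{4\sqrt s}\delta\le\frac\kappa4\sqrt{\delta\nu},$$
so again $F\le R/a$.

Cauchy–Schwarz now gives $(Wg)_i\le\sqrt{W_{ii}}\,(R+2\sqrt s)$, and Lemma 2 completes the proof. ∎

### E. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We use a two-step energy of the kind introduced for threshold networks in [13]. Take zero noise, and let the attacker make $r_i(t)=0$ on $U$. Put $Q=W\otimes A$ and
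$$\Gamma(m)=\tfrac12\|m\|^2+\beta\sum_{i\notin U}|C_im_i|,\qquad J(m,m')=m^TQm'-\Gamma(m)-\Gamma(m').$$
The vector $T_i(z)$ maximizes $z^Ty-\frac12\|y\|^2-\beta|C_iy|$ over $y$. Hence $m(t+1)$ maximizes $J(m(t),\cdot)$.

Let $J_t=J(m(t),m(t+1))$. Since $Q$ is symmetric,
$$J_{t+1}\ge J(m(t+1),m(t))=J_t .$$
The function $\theta\mapsto J(m(t),\theta m(t+1))$ on $\theta>0$ is maximal at $1$. Differentiating there gives
$$J_t=\tfrac12\|m(t+1)\|^2-\Gamma(m(t)).$$
Therefore $\|m(t+1)\|^2\ge\|m(t)\|^2+2J_1$.

Let $\phi$ be a top eigenvector of $W_U$, extended by zero. Let $\upsilon$ be an eigenvector of $A$ with eigenvalue $\pm a$. Choose $e(0)$ as a small nonzero multiple of $\phi\otimes\upsilon$. Then $m(1)=\pm a\,e(0)$ is supported on $U$, and
$$J_1\ge J(m(1),\pm m(1))=\big(a\lambda_{\max}(W_U)-1\big)\|m(1)\|^2>0 .$$
Thus $\|m(t)\|\to\infty$. Since $\|m(t+1)\|\le a\|e(t)\|$, the error diverges. The lower bound in (7) is Theorem 1(ii). ∎

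*Proof of Theorem 3.* Put $\sigma=\mathbf 1_S-\mathbf 1_{\mathcal V\setminus S}$.

Suppose (8) holds. We claim that some $p\ge0$ and $\varepsilon>0$ satisfy
$$p\ge aWp+\sigma+\varepsilon\mathbf 1.\tag{10}$$
Otherwise the convex set $\{(I-aW)p-\sigma:p\ge0\}$ misses the open positive orthant. Separation gives a nonzero $\psi\ge0$ with $\psi^T((I-aW)p-\sigma)\le0$ for all $p\ge0$. Then $\psi^T\sigma\ge0$ and $\psi\le aW\psi$, contradicting (8).

Take $\beta$ with $\beta\varepsilon\ge a\max\{\eta_0,b_v\}+b_w$. The entrywise bound $|z(t)|\le\beta(aWp+\varepsilon\mathbf 1)$ holds at $t=1$. If it holds at time $t$, then (10) gives $|z(t)|\le\beta(p-\sigma)$. By (3), $|m(t)|\le\beta p+b_v\mathbf 1$, which gives the bound at time $t+1$. So SDCF withstands $S$.

Conversely, let a growing profile satisfy $\psi^T\sigma\ge0$. Take $e(0)=0$, $v_i=0$ and $w=-b_w$, and let the attacker saturate its innovations upward. With $m(0)=0$,
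$$m(t+1)=\big[aWm(t)+b_w\mathbf 1+\beta\sigma\big]_+ .$$
This map preserves order, so $m(t)$ is nondecreasing. Moreover,
$$\psi^Tm(t+1)\ge\psi^Tm(t)+b_w\psi(\mathcal V),$$
so some $m_j(t)\to\infty$. For every neighbor $i$ of $j$, we have $W_{ij}>0$ and $m_i(t+1)\ge aW_{ij}m_j(t)-\beta$. By connectivity, all entries of $m(t)$, and hence of $e(t)$, diverge. ∎

### F. Proof of Theorem 4

On the torus, the eigenvalues of $P$ are $1-\alpha\Lambda(\xi)$, where
$$\Lambda(\xi)=\sum_{j=1}^d2(1-\cos\xi_j),\qquad \xi\in\tfrac{2\pi}M\mathbb Z_M^d .$$
Use $2(1-\cos(2\pi j/M))\ge16j^2/M^2$ for $|j|\le M/2$, and compare the resulting Gaussian sum with an integral. This gives
$$(P^t)_{ii}\le\big(M^{-1}+(\alpha t)^{-1/2}\big)^d.\tag{11}$$

For part (i), let $k=\lceil1/\ln a\rceil$. Since $\kappa>0$ and $\mu\le1$, we have $a<2$, so $a^{2k}<4\mathrm e^2$. If $a^2\lambda_{\max}(W_U)>1$, then
$$a^{-2k}<\operatorname{tr}\big((W_U)^k\big)\le\sum_{i\in U}(W^k)_{ii}\le|U|\,(M^{-1}+\ell^{-1})^d .$$
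Hence $\nu(a^2)\ge2^{-d}\min\{N,\ell^d\}/(4\mathrm e^2)$. Apply Theorem 1(ii) with $b=a^2$, for which $\delta>1/2$.

For part (ii), we compare what the attacker and the normal agents can do along unstable modes. A comparison of this kind along one eigenvector is used for actuator attacks in [14]. Here the modes must first be combined into a localized packet. Put $K=2\max\{1,\ell_\varrho\}$.

**Lemma 4.** There are a cube $S_0$ with $|S_0|\le c\,K^d$ and real vectors $\phi_0,\phi_1,\dots$ such that
$$\varrho W\phi_{t+1}=\phi_t,\qquad\mathbf 1^T\phi_t=\varrho^{-t},$$
$$\|\phi_t\|_1\le c\,\varrho^{-t/4},\qquad\sum_{i\notin S_0}|\phi_t(i)|\le\tfrac1{16}\varrho^{-t/4}.$$
The constant $c$ depends only on $d$.

*Proof.* We work first on $\mathbb Z^d$. For $\|y\|\le1$, write $\varrho(1-\alpha\Lambda(y/K))^L=\varrho^{1-\Omega(y)}$. With $E(x)=-\ln(1-x)/x$,
$$\Omega(y)=\frac{\ell_\varrho^2}{K^2}\cdot K^2\Lambda(y/K)\cdot E\big(\alpha\Lambda(y/K)\big).$$
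The three factors are nonnegative and at most $1/4$, $1$ and $2$, so $0\le\Omega\le1/2$. Since $K\ge2$ and $\alpha\le1/4$, their derivatives up to order $d+1$ are bounded in terms of $d$ alone.

Fix a smooth, real, even function $\chi$ supported in $B_1$, with $\chi(0)=1$. Define
$$\phi_t(x)=(2\pi K)^{-d}\int\chi(y)\,\varrho^{-t(1-\Omega(y))}\mathrm e^{\mathrm i\,y^Tx/K}\,dy .$$
Its Fourier transform is $\chi(K\xi)\varrho^{-t}(1-\alpha\Lambda(\xi))^{-Lt}$, which gives the two identities.

The derivatives of $\chi\varrho^{-t(1-\Omega)}$ up to order $d+1$ are bounded by
$$c_1(1+t\ln\varrho)^{d+1}\varrho^{-t/2}\le c_2\varrho^{-t/4}.$$
Integration by parts therefore yields
$$|\phi_t(x)|\le c_3K^{-d}\varrho^{-t/4}(1+\|x\|/K)^{-d-1}.$$
The constants depend only on $d$. Both inequalities follow, for a centered cube whose side is a large multiple of $K$.

Finally, periodize $\phi_t$ and project the cube onto the torus, where it may cover all agents. This preserves the identities and does not increase either $\ell_1$ sum. ∎

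Suppose that a filter (2), (4) withstands every translate of $S_0$. Changing one compromised observation at time $t$ changes $\sum_je_j(t)$ by the change in $f_{i,t}$. So the ranges of all the maps $f_{i,t}$ have uniformly bounded diameters.

Take zero noise and a left eigenvector $\upsilon^*A=\varrho\omega\upsilon^*$ with $|\omega|=1$. Put
$$\epsilon_i(t)=\operatorname{Re}\big(\omega^{-t}\upsilon^*e_i(t)\big),\qquad u_i(t)=\operatorname{Re}\big(\omega^{-t}\upsilon^*f_{i,t}(r_i(t))\big).$$
Then $\epsilon(t)=W(\varrho\epsilon(t-1)+u(t))$. Pair this recursion with the vectors $\phi_t$ and telescope. Since $\epsilon$ is bounded and $\|\phi_t\|_1\to0$, every $k\ge1$ satisfies
$$\varrho\,\phi_0^T\epsilon(k-1)+\sum_{t\ge0}\phi_t^Tu(k+t)=0.\tag{12}$$

Let $D_i(t)$ be the supremum minus the infimum of $u_i(t)$ over all innovation values. Consider two runs that agree through time $k-1$. For $i\in S_0$ and $t\ge0$, the attacker brings $\phi_t(i)u_i(k+t)$ arbitrarily close to its supremum in one run and to its infimum in the other. Subtracting the two instances of (12) gives
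$$\sum_{t\ge0}\sum_{i\in S_0}|\phi_t(i)|D_i(k+t)\le\sum_{t\ge0}\sum_{i\notin S_0}|\phi_t(i)|D_i(k+t).$$
Sum this over the $N$ simultaneous translates of $S_0$ and the $\phi_t$. With $D(t)=\sum_iD_i(t)$ and $\theta=\varrho^{-1/8}$, Lemma 4 gives
$$\sum_{t\ge0}\big(\theta^{8t}-\tfrac18\theta^{2t}\big)D(k+t)\le0 .$$
Multiply by $\theta^k$ and sum over $k\ge1$. The double series converges absolutely, and
$$\sum_{j\ge1}\theta^jD(j)\sum_{t=0}^{j-1}\big(\theta^{7t}-\tfrac18\theta^t\big)\le0 .$$
Grouping terms in sevens shows that $\sum_{t<j}\theta^t\le7\sum_{t<j}\theta^{7t}$. Every inner sum is therefore positive, and $D\equiv0$.

Thus $u$ does not depend on the observations. But then (12) with $k=1$ cannot hold both for $\epsilon(0)=0$ and for $\epsilon(0)$ a small nonzero multiple of $\mathbf 1$. ∎

### G. Proof of Theorem 5

By Theorem 3, $s^*$ is the least size of a set carrying at least half the mass of a growing profile. Note that $\ell\to\infty$.

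*Upper bound.* For each unit vector $\omega$, let $k(\omega)$ be the least positive solution of
$$a^{1/L}\big(1-\alpha\Lambda(k\omega)\big)=1 .$$
Since $\Lambda(\xi)\sim\|\xi\|^2$ at zero, $\ell k(\omega)\to1$ uniformly. Let $F(x)$ be the average over $\omega$ of $\cos(k(\omega)\omega^Tx)$. Then $a^{1/L}PF=F$ on $\mathbb Z^d$, and $F(\ell y)\to\Phi(y)$ locally uniformly.

Fix $R>j_d$ such that $\Phi<0$ at radii in $(j_d,R]$. Let $\psi=[F]_+$ on $\|x\|\le R\ell$, and $\psi=0$ elsewhere. For large $\ell$, $F$ is negative within distance one of the sphere of radius $R\ell$. Hence at every point where $\psi>0$, we have $\psi\ge F$ at all neighbors. It follows that $\psi\le a^{1/L}P\psi$, and by iteration $\psi\le aW\psi$.

This profile fits in the torus because $M/\ell\to\infty$. By convergence of Riemann sums, for any $r>r_d$ the ball of radius $r\ell$ eventually carries more than half its mass. Thus $\limsup s^*/\ell^d\le|B_{r_d}|$.

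*Lower bound.* We use rearrangement, in the spirit of Chiti's eigenfunction comparison [15]. Fix $0<r<r'<r_d$ and let
$$\theta=\int_{B_{r'}}\Phi\Big/\int_{B_{j_d}}\Phi<\tfrac12 .$$
Regarding $\Phi$ as a function of the radius, define for $\rho<j_d$
$$H(\rho)=\int_0^\rho x^{d-1}\Phi(x)(\mathbf 1_{x<r'}-\theta)\,dx,\qquad\zeta(\rho)=\Phi(\rho)\int_\rho^{j_d}\frac{H(x)}{x^{d-1}\Phi(x)^2}\,dx,$$
and set $\zeta=0$ for $\rho\ge j_d$.

The function $H$ first increases and then decreases to zero, so it is nonnegative. It is $O(\rho^d)$ at zero and $O((j_d-\rho)^2)$ at $j_d$. Hence $\zeta$ is a nonnegative, radially nonincreasing $C^1$ function on $\mathbb R^d$. The identity
$$\big(\rho^{d-1}\Phi^2(\zeta/\Phi)'\big)'=\rho^{d-1}\Phi\,(\Delta\zeta+\zeta)$$
gives, in the sense of distributions,
$$\Delta\zeta+\zeta=\theta\mathbf 1_{B_{j_d}}-\mathbf 1_{B_{r'}} .$$

Let $G_u$ be the centered Gaussian density with covariance $2uI$. Choose $\varepsilon>0$ with $\theta<(1-\varepsilon)/2$. Then choose $\tau>0$ such that $G_u*\mathbf 1_{B_{r'}}\ge(1-\varepsilon)\mathbf 1_{B_r}$ for $0<u\le\tau$. We obtain
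$$\mathrm e^\tau G_\tau*\zeta-\zeta=\int_0^\tau\mathrm e^uG_u*(\Delta\zeta+\zeta)\,du\le(\mathrm e^\tau-1)\big(\theta-(1-\varepsilon)\mathbf 1_{B_r}\big).\tag{13}$$

Suppose that $s^*\le|B_r|\ell^d$ along a subsequence. Take corresponding growing profiles $\psi$ of total mass one. By averaging over translations, we can cut the torus into a cube so that the mass within distance $\sqrt{M\ell}$ of its boundary is $o(1)$. Spread each $\psi_i$ uniformly over its unit cell and shrink space by the factor $\ell$. This gives a probability density $f$ on $\mathbb R^d$. Its symmetric decreasing rearrangement satisfies $\int_{B_r}f^*\ge1/2$.

With $k=\lfloor\tau/\ln a\rfloor$, we have $\psi\le\mathrm e^\tau P^{Lk}\psi$. The kernel $P$ is that of a fixed aperiodic walk, whose covariance after $Lk$ steps is $2\alpha Lk\,I\sim2\tau\ell^2I$. By the local central limit theorem [18], its rescaled density converges in $L^1$ to $G_\tau$. The mass that crosses the cut is $o(1)$, since $\sqrt{M\ell}/\ell\to\infty$. Therefore
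$$\big\|[f-\mathrm e^\tau G_\tau*f]_+\big\|_{L^1}\to0 .$$

The Riesz rearrangement inequality [19, Thm. 3.7] gives $\int_EG_\tau*f\le\int_BG_\tau*f^*$ whenever $B$ is a centered ball with the same volume as $E$. Choose $E$ with $\int_Ef=\int_Bf^*$. Then, uniformly in $B$,
$$\int_Bf^*\le\mathrm e^\tau\int_BG_\tau*f^*+o(1).$$
Integrating over the superlevel sets of $\zeta$, which are centered balls, yields
$$\int(\mathrm e^\tau G_\tau*\zeta-\zeta)f^*\ge-o(1).$$
By (13), the left side is at most $(\mathrm e^\tau-1)(\theta-(1-\varepsilon)/2)$, a negative constant. This contradiction proves $\liminf s^*/\ell^d\ge|B_{r_d}|$.

For $d=1$, $\Phi=\cos$ and $r_1=\pi/6$. For $d=2$, $\Phi$ is the Bessel function $J_0$, and $r_2J_1(r_2)=\frac12j_2J_1(j_2)$ with $j_2\approx2.405$ gives $\pi r_2^2\approx4.77$. ∎

### H. Proofs of the corollaries

Since $P$ is entrywise nonnegative,
$$\lambda_{\max}(W_U)\ge\lambda_{\max}(P_U)^L.\tag{14}$$

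*Proof of Corollary 1.* Splitting off the constant eigenvector gives $\lambda_{\max}(W_U)\le\gamma_*^L+|U|/N$. If $a\gamma_*^L<1$, fix $b\in(a,\gamma_*^{-L})$. Then $\nu(b)\ge(b^{-1}-\gamma_*^L)N$, and (7) applies.

Now let $a\gamma_*^L>1$. The adjacency operator of the infinite $k$-regular tree has norm $2\sqrt{k-1}$ [17]. So for a ball $U$ in that tree, $\lambda_{\max}(P_U)$ tends to $\gamma_*$ as the radius grows. Fix a radius with $a\lambda_{\max}(P_U)^L>1$. Every $k$-regular graph of sufficiently large girth contains this ball, and (14) and Theorem 2 apply. ∎

*Proof of Corollary 2.* Hoeffding's inequality gives
$$\Pr\big\{(W\mathbf 1_S)_i>\kappa_0/4\big\}\le\exp\big(-2(\kappa_0/4-p)^2/(P^{2L})_{ii}\big).$$
By (11), this is at most $N^{-2}$ when $c'$ and $N$ are large. A union bound and Theorem 1(i) give the first claim.

A cube $U$ of side $k<M$ has
$$\lambda_{\max}(P_U)=1-2d\alpha\Big(1-\cos\frac\pi{k+1}\Big).$$
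By (14), $a\lambda_{\max}(W_U)>1$ for some $k=O(\sqrt L)$. For small $c$, we have $p^{k^d}\ge N^{-1/2}$. The torus contains at least order $N/\ln N$ disjoint such cubes. With probability tending to one, one of them is entirely compromised, and Theorem 2 applies. ∎

## V. Numerical Example

The numbers below are evaluated from the formulas above and are not simulation results. Take the matrix used in [1],
$$A=\begin{bmatrix}1.01&0.1\\0.1&1.1\end{bmatrix},\qquad a\approx1.1647 .$$
Place an even number $N\ge12$ of agents on a ring, with $\alpha=1/4$ and observation vectors alternating between $[1,0]$ and $[0,1]$. Then $\mu=1/2$ and $\kappa\approx0.217$ for every $L\ge1$.

For $L=8$, an arc $U$ of eleven agents satisfies
$$a\lambda_{\max}(W_U)\ge a\cos^{16}(\pi/24)\approx1.015 .$$
By Theorem 2, these eleven agents defeat SDCF for every $\beta$, however long the ring is.

In the other direction, $W_{ij}\le N^{-1}+(\pi L)^{-1/2}$, by the bound $\cos^{2L}x\le\mathrm e^{-Lx^2}$ for $|x|\le\pi/2$ in the eigenvalue sum. For $N=10^4$, Theorem 1(i) then shows that $L=450$ withstands any two compromised agents. The condition $a\gamma^L<1$ of [1], even with the optimal step size, asks for about $7.7\times10^5$ steps.

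## VI. Conclusions

We studied SDCF with lazy weights when consensus need not mix the whole network between samples. For symmetric $A$ with a local observability margin, its breakdown number is bounded on both sides in terms of critical patch sizes. We also obtained an exact criterion for scalar plants, and on tori a converse for all memoryless innovation rules and all exponentially unstable plants.

Two limitations remain. We have not proved the upper bound in (7) for nonsymmetric $A$ on general graphs. Also, the converses concern the architecture (2), (4), and do not apply to estimators that relay measurements or other additional data.

## References

[1] X. He, X. Ren, H. Sandberg, and K. H. Johansson, "Secure distributed filtering for unstable dynamics under compromised observations," arXiv:1903.07345, 2019.

[2] X. He, X. Ren, H. Sandberg, and K. H. Johansson, "How to secure distributed filters under sensor attacks," arXiv:2004.05409, 2020.

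[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," arXiv:1309.3511, 2013.

[4] Y. Nakahira and Y. Mo, "Attack-resilient H2, H-infinity, and L1 state estimator," arXiv:1803.07053, 2018.

[5] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," arXiv:1802.09651, 2018.

[6] Y. Chen, S. Kar, and J. M. F. Moura, "Resilient distributed estimation: Sensor attacks," arXiv:1709.06156, 2017.

[7] Y. Mao and P. Tabuada, "Decentralized secure state-tracking in multi-agent systems," arXiv:2109.08264, 2021.

[8] J. G. Skellam, "Random dispersal in theoretical populations," *Biometrika*, vol. 38, 1951.

[9] S. Goel, R. Montenegro, and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, vol. 11, 2006.

[10] D. Han, Y. Mo, and L. Xie, "Convex optimization based state estimation against sparse integrity attacks," arXiv:1511.07218, 2015.

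[11] P.-Z. Kow, S. Larson, M. Salo, and H. Shahgholian, "Quadrature domains for the Helmholtz equation with applications to non-scattering phenomena," arXiv:2204.13934, 2022.

[12] S. J. Gardiner and T. Sjödin, "Partial balayage for the Helmholtz equation," arXiv:2404.05552, 2024.

[13] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, vol. 30, 1980.

[14] P. A. Trodden, J. M. Maestre, and H. Ishii, "Actuation attacks on constrained linear systems: A set-theoretic analysis," arXiv:1911.06736, 2019.

[15] G. Chiti, "A reverse Hölder inequality for the eigenfunctions of linear second order elliptic operators," *Z. Angew. Math. Phys.*, vol. 33, 1982.

[16] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[17] H. Kesten, "Symmetric random walks on groups," *Trans. Amer. Math. Soc.*, vol. 92, 1959.

[18] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Ch. 2. Cambridge University Press, 2010.

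[19] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.
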